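# Learning Matrix Functions over Rings of Finite Breadth

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $R$ be a ring and $X$ a finite alphabet. A matrix function of width $m$ is a map $f:X^n\to R$ of the form

$$f(x)=A_1(x_1)\cdots A_n(x_n),$$

where the matrices have at most $m$ rows and columns. Bshouty, Tamon and Wilson learn these functions over a commutative Artinian ring of length $l$ with $O(|X|l^4m^3n)$ equivalence queries and $O(|X|^2l^5m^4n)$ substitution queries. We remove the dependence on the length. Over any ring whose lattice of left ideals has finite breadth $b$, our algorithm asks at most $bmn+1$ equivalence queries and $O(|X|b^3m^3n^2)$ substitution queries. The ring need not be commutative or Artinian. One always has $b\le l$, and $\mathbb Z_{p^k}$ has $b=1$ and $l=k$. We also prove the following.

1. Over $\mathbb Z_{p^k}$, a representation of minimum width can be learned with $mn+1$ equivalence queries and $O(|X|m^2n\min\{k,mn\}+m^2n\log n)$ substitution queries.
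2. For $m\ge3$ and $n$ above a logarithmic threshold, this total is optimal up to a logarithmic factor. Equally close bounds hold over every $\mathbb Z_N$.
3. Sparse polynomials over $\mathbb Z_{2^k}$ can be learned in time polynomial in $k$ and in the numbers of variables and terms.

**Keywords:** Exact learning; Matrix functions; Breadth of a module; Query lower bounds.

## 1 Introduction

Bshouty, Tamon and Wilson [BTW98] extended the learning of multiplicity automata on inputs of fixed length from fields to commutative Artinian rings. Their analysis counts the steps in chains of submodules. The resulting bounds,

$$O(|X|l^4m^3n)\ \text{ equivalence queries},\qquad O(|X|^2l^5m^4n)\ \text{ substitution queries},$$

therefore grow with the length $l=l(R)$ of the ring. Such growth may seem inevitable. Over $\mathbb Z_{p^k}$, a counterexample can reveal as little as one more base-$p$ digit of a coefficient.

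We show that it can be avoided. Our parameter is the *breadth* $b=b(R)$, the largest number of ring elements none of which is a left linear combination of the others. For every ring of finite breadth we give a deterministic algorithm (Theorem 6.1) that asks at most

$$bmn+1$$

equivalence queries and

$$O\big(|X|\,b\,m^2n\cdot\min\{l,\ b^2mn\}+b^2m^2n\log n\big)$$

substitution queries. Here $l$ may be infinite, and the hypotheses are matrix functions over $R$ itself. The term with $\log n$ pays for searching through counterexamples. The bound of [BTW98] is obtained by counting table entries and has no such term.

The algorithm and the accompanying lower bounds give the following picture.

- Over $\mathbb Z_{p^k}$, the bound on equivalence queries is the one familiar from fields, whatever the value of $k$. The output has minimum width.
- Up to a logarithmic factor, the total query complexity over $\mathbb Z_{p^k}$ is $|X|m^2n\min\{k,mn\}$. It grows linearly with $k$ and then stops growing. For large $k$, it exceeds the complexity over a field by a factor of about $mn$.
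- For $N=p_1^{k_1}\cdots p_\omega^{k_\omega}$, the corresponding quantity over $\mathbb Z_N$ is $|X|m^2n\sum_j\min\{k_j,mn\}$. The exact range of parameters is in Corollary 7.1.
- Polynomially many queries suffice over some rings that do not embed in any Artinian ring.

The main idea is a different measure of progress. Suppose that a row depends on the other rows of a table, and that it stops depending on them when columns are added. Then the breadth of the row module increases. We prepare each hypothesis with two passes over the tables, so that every counterexample causes this event. If the preparation fails, the failure is itself such an event.

Section 2 fixes the model and Section 3 discusses earlier work. Sections 4 and 5 contain the facts we need about modules and matrix functions. The algorithm and its analysis are in Section 6, the lower bounds in Section 7, and an application to polynomials in Section 8. The case $R=\mathbb Z_{p^k}$ already shows every step of the argument.

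## 2 The Learning Model

We use Angluin's model of exact learning [A88]. The learner knows $R$, $X$ and $n$, and must identify a target $f:X^n\to R$. A *substitution query* at $x$ returns $f(x)$. An *equivalence query* with a hypothesis $h$ returns YES if $h=f$. Otherwise it returns an arbitrary point $c$ with $h(c)\ne f(c)$.

All learners in this paper are deterministic. Our algorithms use matrix functions as hypotheses and do not need to know the width of the target. Our lower bounds allow arbitrary hypotheses, unlimited computation and knowledge of the width. Throughout, $q=|X|\ge2$ and $n\ge2$.

## 3 A Review of Learning over Fields and Rings

Bergadano and Varricchio [BV96] proved that multiplicity automata are learnable. In the algorithm of Beimel et al. [BBBKV00], each counterexample raises the rank of a submatrix of the Hankel matrix. Bisht, Bshouty and Mazzawi [BBM06] later gave nearly optimal query bounds. These results concern fields.

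The algorithm of [BTW98] allows zero divisors, and its bounds were stated above. Van Heerdt et al. [HKRS20] give a general algorithm for weighted automata, which terminates over finite semirings and over principal ideal domains. It also measures progress along chains of modules. Buna-Marginean et al. [BCSW24] obtain polynomial time over $\mathbb Z$, and Aristote et al. [AGPS25] do so over number rings. Both pass to the field of fractions, which is unavailable for $\mathbb Z_{p^k}$.

Replacing rank by length in the field algorithm is the natural way to lower the exponents in [BTW98], and we claim no novelty for that idea. It still leaves a number of equivalence queries that grows with $l$. We know of no earlier polynomial query bound over $\mathbb Z_{p^k}$ that is independent of $k$, and of no lower bound showing how the complexity depends on $k$.

Several of our tools are borrowed. Closed and consistent tables are due to Angluin [A87], and binary search on a counterexample to Rivest and Schapire [RS93]. Alternating passes that reselect row and column labels appear in the tensor-train cross approximation of Oseledets and Tyrtyshnikov [OT10]. Trade-offs between the two kinds of queries were studied for finite automata by Balcázar et al. [BDGW94].

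Breadth is a classical lattice invariant; see [J23, Section 2] for its properties in modules. For commutative local Artinian rings it is Watanabe's Dilworth number [W87]. The facts in the next section are standard or elementary, and we prove them for completeness.

## 4 Algebraic Definitions

Rings are nonzero and have an identity, and modules are left modules. We write $l(M)$ for the length of a module $M$, which may be infinite. Length is additive: $l(M)=l(W)+l(M/W)$ for every submodule $W$.

**Definition 1** A finite family of elements of $M$ is *irredundant* if none of them lies in the submodule generated by the others. The *breadth* $b(M)$ is the supremum of the sizes of such families. The breadth of a ring is its breadth as a left module over itself.

**Lemma 4.1** *Let $W$ be a submodule of $M$, and let $M'$ be a module.*

1. *$b(W)\le b(M)$ and $b(M/W)\le b(M)$.*
2. *$b(M)\le b(W)+b(M/W)$.*
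3. *$b(M\oplus M')=b(M)+b(M')$. In particular, $b(R^m)=m\,b(R)$.*
4. *$b(M)\le l(M)$.*

**Proof** An irredundant family in $W$ is irredundant in $M$, and so is any lift of an irredundant family in $M/W$. This gives part 1.

For part 2, let $v_1,\dots,v_r$ be irredundant in $M$. Choose a minimal index set $J$ such that the images of the $v_j$, $j\in J$, generate the images of all the $v_i$ in $M/W$. These generators are irredundant, so $|J|\le b(M/W)$. For each $i\notin J$, choose coefficients with

$$w_i=v_i-\sum_{j\in J}\lambda_{ij}v_j\in W.$$

If some $w_i$ were a combination of the other $w$'s, then $v_i$ would be a combination of the other $v$'s. Hence $r-|J|\le b(W)$.

In part 3, the upper bound is part 2. For the lower bound, take the union of irredundant families from the two summands. Part 4 holds because the initial segments of an irredundant family generate a strictly increasing chain. ∎

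The next lemma is the source of all progress in the algorithm.

**Lemma 4.2** *Let $\pi:M\to M'$ be a homomorphism, and suppose that a proper submodule $W$ of $M$ satisfies $\pi(W)=M'$. Then $b(M)\ge b(M')+1$.*

**Proof** Consider the map $M\to M'\oplus M/W$ given by $v\mapsto(\pi(v),v+W)$. The image of $W$ is $M'\oplus0$, and the second coordinate map is onto. So the map is surjective. Since $M/W\ne0$, parts 1 and 3 of Lemma 4.1 give the claim. ∎

We note some examples.

- A ring has breadth one exactly when its left ideals are totally ordered. Thus $b(\mathbb Z_{p^k})=1$. By part 3, $b(\mathbb Z_N)$ is the number of distinct primes dividing $N$.
- A family that is irredundant over a ring is irredundant over any subring. Hence $b(\mathbb Z_{p^k}[G])\le|G|$ for every finite group $G$ and every $k$.
- Let $F$ be a field and $R=F[y,y^{1/2},y^{1/4},\dots]/(y)$. Every nonzero element is a unit times a power of $y$, so $b(R)=1$. This ring has nilpotent elements of unbounded index, so it embeds in no Artinian ring.

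## 5 Matrix Functions and Branching Programs

### 5.1 Matrix Functions

A *representation* of $f:X^n\to R$ is an identity

$$f(x)=A_1(x_1)\cdots A_n(x_n),\qquad A_i:X\to R^{m_{i-1}\times m_i},\quad m_0=m_n=1.$$

Its *dimensions* are $m_1,\dots,m_{n-1}$, and it has *width* at most $m$ if every $m_i\le m$. We put

$$\mu=m_1+\dots+m_{n-1}\le mn.$$

Empty matrices are allowed, and a product through dimension zero is zero.

We will use two simple observations. If $g$ and $e$ have width at most $m$, then so does the function $xy\mapsto g(x)e(y)$ on concatenated inputs. Also, over a product of rings, representations of the components of $f$ can be padded with zeros and combined. The $i$th dimension of the result is the largest $i$th dimension among the components.

### 5.2 Two Families of Small Width

This subsection is needed only for the lower bounds. A representation can be drawn as a *branching program*. This is a graph with $m_i$ nodes in layer $i$, whose edges join consecutive layers and carry a letter and a weight. The value at $x$ is the sum, over all source-to-sink paths spelling $x$, of the ordered product of the weights. Weights that we do not specify are 1.

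Fix a letter $0\in X$ and an integer $t\ge1$. Divide the first $dt$ positions of a word of length $n'\ge dt$ into $d$ consecutive *windows* of length $t$. A *key* of a window is a word that has a nonzero letter, and has nonzero letters only in that window. Each window has $q^t-1$ keys.

**Lemma 5.1** *Suppose that $g:X^{n'}\to R$ is supported on keys, with at most $r$ keys from each window. Then $g$ has width at most $r+2$.*

**Proof** Take two disjoint paths labeled with zeros. The first runs from the source to layer $n'-1$, and the second from layer 1 to the sink. For each key $z$ in the support, add a path across its window from the first path to the second. This path has its own interior nodes, spells the letters of $z$ in the window, and has weight $g(z)$ on its first edge. Every source-to-sink path uses exactly one added path, so the program computes $g$. Each layer has at most $r+2$ nodes. ∎

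**Lemma 5.2** *Let $1\le r\le q^t$ and $n''>2t$. There is a set $D\subseteq X^{n''}$ of size $r^2(q-1)(n''-2t)$ such that every function $e:X^{n''}\to R$ supported on $D$ has width at most $2r$.*

**Proof** Fix $Y\subseteq X^t$ of size $r$. Let $D$ consist of the words $yzy'$ in which $y,y'\in Y$ and $z$ has exactly one nonzero letter.

For each $y\in Y$, take a path from the source spelling $y0^{n''-2t}$. For each $y'\in Y$, take a path into the sink spelling $0^{n''-2t}y'$. These $2r$ paths share no nodes other than the source and the sink.

Let $x=yzy'\in D$, and suppose that the nonzero letter $a$ of $z$ is at position $i$ of $x$. Add an edge with letter $a$ and weight $e(x)$ from layer $i-1$ of the source path of $y$ to layer $i$ of the sink path of $y'$. Every source-to-sink path uses exactly one added edge and spells the word for which that edge was added. ∎

## 6 Learning Matrix Functions

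In this section $R$ has finite breadth $b$, and $l=l(R)$ may be infinite. For the analysis, fix any representation of the target, with dimensions $m_i$ and width at most $m$.

### 6.1 Additional Notation

For prefixes $P\subseteq X^i$ and suffixes $S\subseteq X^{n-i}$, let $H(P,S)$ be the matrix with entries $f(us)$, for $u\in P$ and $s\in S$. Let $M(P,S)\subseteq R^S$ be the module generated by its rows. We omit braces around singletons. For $a\in X$, we index the rows of $H(Pa,S)$ by $P$.

If $P\subseteq P'$ and $S\subseteq S'$, then $M(P,S)$ is a quotient of $M(P,S')$, which is a submodule of $M(P',S')$. So adding rows or columns never decreases breadth or length.

Cutting the representation after position $i$ writes $H(P,S)$ as the product of a $|P|\times m_i$ matrix and an $m_i\times|S|$ matrix. Thus $M(P,S)$ is a submodule of a quotient of $R^{m_i}$, and

$$b(M(P,S))\le bm_i,\qquad l(M(P,S))\le l(R^{m_i}).\tag{1}$$

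### 6.2 Tables

For each level $1\le i\le n-1$, the algorithm keeps sets of labels $P_i\subseteq X^i$ and $S_i\subseteq X^{n-i}$. All of them are initially empty. We also fix $P_0=S_n=\{\epsilon\}$, where $\epsilon$ is the empty word. Write

$$M_i=M(P_i,S_i),\qquad K_i=\{\lambda\in R^{P_i}:\lambda H(P_i,S_i)=0\}.$$

**Definition 2** Level $i$ is *closed* if every row of $H(P_{i-1}X,S_i)$ lies in $M_i$. It is *consistent* if $\lambda H(P_i,XS_{i+1})=0$ for every $\lambda\in K_i$.

The algorithm stores $H(P_i,S_i)$ for $1\le i<n$ and $H(P_{i-1}X,S_i)$ for $1\le i\le n$. Whenever it inserts a label, it obtains the new entries by substitution queries. The matrices $H(P_i,XS_{i+1})$ and $H(P_iX,S_{i+1})$ have the same entries. Hence both properties in Definition 2 can be tested from stored values.

The procedure *Reduce*$(i)$ keeps a table small. It performs the following deletions for as long as one of them is possible.

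- Delete $u$ from $P_i$ if its row is a combination of the other rows of $H(P_i,S_i)$.
- Delete $s$ from $S_i$ if the restriction map $M(P_i,S_i)\to M(P_i,S_i\setminus\{s\})$ is injective.

Neither deletion changes $M_i$ up to isomorphism, and a column deletion does not change $K_i$. A level is *reduced* if no deletion is possible.

When all levels are closed, we can choose matrices $B_i(a)$ such that

$$H(P_{i-1}a,S_i)=B_i(a)H(P_i,S_i)\qquad(1\le i<n,\ a\in X).\tag{2}$$

With $B_n(a)=H(P_{n-1},a)$, the *hypothesis* is $h(x)=B_1(x_1)\cdots B_n(x_n)$.

### 6.3 The Learning Algorithm

The algorithm repeats the following round until it halts. "Minimal" means minimal under inclusion.

**Step 1: Forward pass.** For $i=1,\dots,n-1$, choose a minimal set $U\subseteq P_{i-1}X$ whose insertion into $P_i$ makes level $i$ closed. Insert $U$ and call *Reduce*$(i)$.

**Step 2: Backward pass.** For $i=n-1,\dots,1$, choose a minimal set $T\subseteq XS_{i+1}$ whose insertion into $S_i$ makes level $i$ consistent. Insert $T$. There are two cases.

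*Case 1: Level $i$ is still closed.* Call *Reduce*$(i)$ and continue the pass.

*Case 2: Level $i$ is no longer closed.* Insert into $P_i$ one prefix $u\in P_{i-1}X$ whose row is not in $M_i$. Call *Reduce*$(i)$ and end the round at once.

**Step 3: Equivalence query.** Ask an equivalence query with $h$. If the answer is YES, output $h$ and halt. Otherwise let $c$ be the counterexample. For $0\le j<n$, put

$$s_j=c_{j+1}\cdots c_n,\qquad v_j=B_{j+1}(c_{j+1})\cdots B_n(c_n).$$

Call $j$ *good* if $v_j=H(P_j,s_j)$, and *bad* otherwise. This can be tested with $|P_j|$ substitution queries. The index 0 is bad and the index $n-1$ is good. By binary search, find $i$ such that $i-1$ is bad and $i$ is good.

Choose $u'\in P_{i-1}$ at which $v_{i-1}$ and $H(P_{i-1},s_{i-1})$ differ. Insert $u=u'c_i$ into $P_i$ and $s_i$ into $S_i$. Call *Reduce*$(i)$ and end the round.

The sets $U$ and $T$ exist, because the full sets $P_{i-1}X$ and $XS_{i+1}$ have the required effect. Both requirements are preserved under taking supersets. So minimal sets can be found by discarding elements one at a time, using only stored values.

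### 6.4 Analysis of the Algorithm

#### 6.4.1 Properties of the Algorithm

**Claim 1** *At a reduced level, $|P_i|\le bm_i$ and $|S_i|\le bm_i$.*

**Proof** The rows of a reduced level form an irredundant family in $M_i$. For each $s\in S_i$, the failure of injectivity gives a vector of $M_i$ whose support is exactly $\{s\}$. These vectors are also irredundant. Both bounds now follow from (1). ∎

**Claim 2** *All levels are closed at the start of each iteration of Step 2. When Step 3 is reached, all levels are closed and consistent.*

**Proof** Closedness of level $i$ depends only on $P_{i-1}$, $P_i$ and $S_i$, and it is preserved by *Reduce*$(i)$. So all levels are closed after Step 1.

Consider an iteration of Step 2 that ends in Case 1. The rows were irredundant before $T$ was inserted, and adding columns keeps them irredundant. The column deletions are isomorphisms of row modules, so they also keep the rows irredundant. Thus *Reduce*$(i)$ deletes no row. The iteration changes only $S_i$, and every level remains closed.

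The deletions preserve $K_i$, so level $i$ is consistent at the end of the iteration. The remaining iterations change none of $P_i$, $S_i$ and $S_{i+1}$, so it stays consistent. ∎

**Claim 3** *The sets chosen at level $i$ satisfy $|U|,|T|\le bm_i$. If $l$ is finite, inserting $U$ raises $l(M_i)$ by at least $|U|$, and inserting $T$ raises it by at least $|T|$.*

**Proof** Let $P$ and $S$ be the sets before the insertion. By minimality, the rows labeled by $U$ have irredundant images in the quotient $M(P\cup U,S)/M(P,S)$.

The requirement on $T$ says that $H(P,S\cup T)$ and $H(P,S\cup XS_{i+1})$ have the same left kernel. By minimality, $T$ is disjoint from $S$, and removing any $s\in T$ enlarges this kernel. So $M(P,S\cup T)$ contains a vector with support exactly $\{s\}$ for each $s\in T$. These vectors form an irredundant family in the kernel of the restriction $M(P,S\cup T)\to M(P,S)$.

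In both cases the size bound follows from (1) and part 1 of Lemma 4.1. The statement about length follows from part 4 and the additivity of length. ∎

**Claim 4** *Let $S\subseteq S'$. Suppose that $H(u,S)\in M(P,S)$ but $H(u,S')\notin M(P,S')$. Then*

$$b\big(M(P\cup\{u\},S')\big)\ge b\big(M(P,S)\big)+1.$$

**Proof** Restriction to $S$ maps $M(P\cup\{u\},S')$ onto $M(P\cup\{u\},S)=M(P,S)$. The submodule $M(P,S')$ is proper and has the same image. Apply Lemma 4.2. ∎

#### 6.4.2 Correctness of the Algorithm

A counterexample shows that one of the combinations chosen in (2) fails on a new column. Over a ring, a different combination might still work, and correcting coefficients in this way could take many rounds. The next lemma shows that consistency rules this out.

**Lemma 6.1** *Just before the insertions of Step 3,*

$$H(u,S_i)\in M(P_i,S_i)\qquad\text{and}\qquad H(u,S_i\cup\{s_i\})\notin M(P_i,S_i\cup\{s_i\}).$$

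**Proof** The first statement holds because level $i$ is closed. For the second, we first show by downward induction on $j$ that

$$\lambda v_j=0\qquad\text{for all }\lambda\in K_j,\ 1\le j<n.\tag{3}$$

For $j=n-1$ we have $v_j=H(P_j,c_n)$, so (3) follows from consistency. Let $j<n-1$, let $\lambda\in K_j$, and put $a=c_{j+1}$. By (2) and the consistency of level $j$,

$$\lambda B_{j+1}(a)H(P_{j+1},S_{j+1})=\lambda H(P_j,aS_{j+1})=0.$$

Hence $\lambda B_{j+1}(a)\in K_{j+1}$, and $\lambda v_j=\lambda B_{j+1}(a)v_{j+1}=0$ by induction. This proves (3).

Now let $\gamma$ be row $u'$ of $B_i(c_i)$. By (2) and the choice of $u'$,

$$H(u,S_i)=\gamma H(P_i,S_i),\qquad f(us_i)\ne\gamma v_i.$$

Suppose that $H(u,S_i\cup\{s_i\})=\gamma'H(P_i,S_i\cup\{s_i\})$ for some $\gamma'$. Then $\gamma'-\gamma\in K_i$. Since $i$ is good, (3) gives

$$f(us_i)=\gamma'H(P_i,s_i)=\gamma'v_i=\gamma v_i,$$

a contradiction. ∎

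**Lemma 6.2** *The algorithm outputs a representation of $f$ after at most $b\mu+1$ rounds.*

**Proof** Let $\Phi=\sum_{i=1}^{n-1}b(M_i)$. It starts at zero, and $\Phi\le b\mu$ by (1). Insertions do not decrease $\Phi$, and *Reduce* does not change it.

A round that does not halt ends either in Case 2 of Step 2 or with the insertions of Step 3. In the first situation, level $i$ was closed before $T$ was inserted, by Claim 2. So Claim 4 applies, with $S$ the old set of columns and $S'=S\cup T$. In the second situation, Claim 4 applies by Lemma 6.1. Every such round therefore raises $\Phi$. The algorithm halts only on the answer YES. ∎

#### 6.4.3 Query Complexity

**Theorem 6.1** *Let $R$ be a ring of finite breadth $b$ and of length $l\le\infty$. The algorithm learns a matrix function with dimensions $m_1,\dots,m_{n-1}$ and width at most $m$ using at most $1+b\sum_im_i$ equivalence queries and*

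$$O\big(qbm^2n\min\{l,\ b^2mn\}+b^2m^2n\log n\big)$$

*substitution queries. The $i$th dimension of every hypothesis is at most $bm_i$. In particular, if $b=1$, the output minimizes all dimensions simultaneously.*

**Proof** Each round asks at most one equivalence query, so the first bound follows from Lemma 6.2. The dimension bound is Claim 1. It holds for every representation of $f$, which gives the last assertion.

Next we count inserted labels. By Claim 3, a round inserts at most $2b\mu+2$ labels. The whole run therefore inserts at most $2(b\mu+1)^2$.

If $l$ is finite, there is a second bound. The sum $\sum_il(M_i)$ never decreases, and it is at most $l\mu$ by (1). In Steps 1 and 2 it rises by at least the number of labels inserted, by Claim 3 and the choice of $u$ in Case 2. In Step 3, two labels are inserted and the sum rises by at least one, by Lemma 6.1. So at most $2l\mu$ labels are inserted.

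By Claims 1 and 3, each set of labels has size at most $2bm$ at all times. A new label in $P_i$ costs at most $|S_i|+q|S_{i+1}|$ queries, and a new label in $S_i$ costs at most $|P_i|+q|P_{i-1}|$. Both are $O(qbm)$. Multiplying by the number of labels gives the first term.

Finally, there are at most $b\mu$ binary searches, and each costs $O(bm\log n)$ queries. ∎

Over a product of rings, it is cheaper to treat the factors separately. Recall that a commutative Artinian ring is a finite product of local rings whose maximal ideals are nilpotent.

**Corollary 6.1** *Let $R=R_1\times\dots\times R_\omega$ be a commutative Artinian ring with local factors $R_j$. Let $k_j$ be the least positive integer such that the $k_j$th power of the maximal ideal of $R_j$ is zero, and let $b_0=\max_jb(R_j)$. Matrix functions of width at most $m$ over $R$ can be learned with $1+b(R)\mu$ equivalence queries and*

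$$O\Big(b_0^3\,m^2n\sum_{j=1}^\omega\big(q\min\{k_j,mn\}+\log n\big)\Big)$$

*substitution queries, using hypotheses of dimensions at most $b_0m_i$. If $R$ is a principal ideal ring, such as $\mathbb Z_N$, then $b_0=1$ and $b(R)=\omega$.*

**Proof** Run one copy of the algorithm for each component of $f$. When every copy is waiting at an equivalence query, combine their hypotheses as in Section 5.1 and ask a single query. Given a counterexample, use one substitution query to find a component that is wrong there, and resume that copy. Copy $j$ receives at most $b(R_j)\mu$ counterexamples, and $\sum_jb(R_j)=b(R)$.

Let $J$ be the maximal ideal of $R_j$. Each quotient $J^e/J^{e+1}$ is a vector space over $R_j/J$, and a basis of it is irredundant. Its dimension is therefore at most $b_0$, which gives $l(R_j)\le b_0k_j$. Now add up the bounds of Theorem 6.1.

In a local Artinian principal ideal ring, every ideal is a power of the maximal ideal, so the breadth is one. ∎

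#### 6.4.4 Time Complexity

Besides ring arithmetic, the algorithm needs two linear algebra operations. The first expresses a vector as a left combination of given rows, or reports that this is impossible. The second decides whether the left kernel of a matrix annihilates a given column. The number of operations and the sizes of the matrices are polynomial in $q$, $b$, $m$ and $n$.

Over $\mathbb Z_N$, both operations reduce to integer linear systems, which can be solved in polynomial time using the Smith normal form [KB79]. So the algorithm of Theorem 6.1 runs in time polynomial in $q$, $m$, $n$ and $\log N$, without factoring $N$. The algorithm of Corollary 6.1 runs in polynomial time when the factorization is given.

## 7 Lower Bounds

### 7.1 The Total Number of Queries

Our algorithm may refill all of its tables after a single counterexample. We now show that the resulting cost is essentially unavoidable. The hard target is a product $g(x)e(y)$, where $g$ has many hidden nonzero values and $e$ has many free values. Each newly revealed value of $g$ exposes one more digit of every free value of $e$.

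**Definition 3** A *ladder* of length $k\ge1$ in a ring consists of elements $\alpha_1,\dots,\alpha_k$ and $\beta_1,\dots,\beta_k$ such that $\alpha_s\beta_s\ne0$ for all $s$, and $\alpha_s\beta_{s'}=0$ whenever $s<s'$.

In $\mathbb Z_{p^k}$, take $\alpha_s=p^{k-s}$ and $\beta_s=p^{s-1}$. More generally, suppose that an ideal $J$ of a commutative ring satisfies $J^{k-1}\ne0=J^k$. Choose $y_1,\dots,y_{k-1}\in J$ with nonzero product. Then $\alpha_s=y_s\cdots y_{k-1}$ and $\beta_s=y_1\cdots y_{s-1}$ form a ladder, where empty products are 1. So each ring $R_j$ in Corollary 6.1 has a ladder of length $k_j$.

**Theorem 7.1** *Let $R=R_1\times\dots\times R_\omega$, where $R_j$ has a ladder of length $k_j$. Let $m\ge3$, let $t=1+\lceil3\log_q(\omega mn)\rceil$, and assume $n\ge8t$. Every learner for matrix functions of width at most $m$ over $R$ asks, on some target, at least*

$$\frac{1}{864}\,qm^2n\sum_{j=1}^\omega\min\Big\{k_j,\ \frac{mn}{t}\Big\}$$

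*queries in total.*

**Proof** Put $r=\lfloor m/2\rfloor$, so that $r\ge m/3$ and $\max\{r+2,2r\}\le m$. Write an input as $xy$, where $x$ has length $n'=\lfloor n/2\rfloor$ and $y$ has length $n''=\lceil n/2\rceil$. The word $x$ contains $d=\lfloor n'/t\rfloor\ge n/(4t)$ windows. Let $D\subseteq X^{n''}$ be the set from Lemma 5.2. Since $n''-2t\ge n/4$, we have $|D|\ge qm^2n/72$. Put

$$\kappa_j=\min\{k_j,rd\},\qquad\kappa=\sum_j\kappa_j,\qquad\Lambda=\kappa|D|.$$

As $rd\ge mn/(12t)$, it suffices to prove that $\Lambda$ queries are needed. We have $\kappa\le\omega mn/4$ and $|D|\le qm^2n/4$, while $q^t\ge q(\omega mn)^3$. Hence

$$q^t-1>\Lambda+\kappa.\tag{4}$$

*The targets.* Regard each $R_j$ as an ideal of $R$, and let $\alpha_{j,s},\beta_{j,s}$ be its ladder. A *stage* is a pair $(j,s)$ with $1\le s\le\kappa_j$. For each stage, choose a key $z_{j,s}$ of window $\lceil s/r\rceil$, with all chosen keys distinct. Also choose a bit $\delta_{j,s}(y)\in\{0,1\}$ for every $y\in D$. There are $\Lambda$ bits in all. Define

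$$g(z_{j,s})=\alpha_{j,s},\qquad e(y)=\sum_{(j,s)}\delta_{j,s}(y)\beta_{j,s}\quad(y\in D),$$

and let $g$ and $e$ be zero elsewhere.

Each component of $g$ is supported on at most $r$ keys per window. By Lemmas 5.1 and 5.2 and the observations of Section 5.1, the function $f(xy)=g(x)e(y)$ has width at most $m$. For $y\in D$, the ladder property gives

$$f(z_{j,s}\,y)=\sum_{s'\le s}\delta_{j,s'}(y)\,\alpha_{j,s}\beta_{j,s'}.\tag{5}$$

Order the stages lexicographically. The value in (5) does not depend on bits of later stages, and it changes when the bit $\delta_{j,s}(y)$ alone is flipped.

*The adversary.* We describe how to answer the first $\Lambda-1$ queries. The adversary goes through the stages in order. At the start of stage $(j,s)$, it chooses a key $z_{j,s}$ that has not been chosen before and has not been the first part of any substitution query. Such a key exists by (4). The stage ends once all of its $|D|$ bits are fixed.

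- A substitution query $xy$ is answered 0 if $y\notin D$ or if $x$ is not one of the keys chosen so far.
- For any other substitution query, the answer is given by (5). At most one bit in that formula is not yet fixed, and it belongs to the current stage. If there is such a bit, the adversary first sets it to 0.
- For an equivalence query $h$, the adversary picks $y\in D$ whose bit in the current stage is not fixed. It fixes the bit so that $f(z_{j,s}y)\ne h(z_{j,s}y)$, and returns $z_{j,s}y$.

These answers remain correct for all later choices of bits, and for all later choices of keys that follow the rule above. Each query fixes at most one bit.

Suppose that the learner stops after fewer than $\Lambda$ queries. Then some bit is still free. Choose the remaining keys by the same rule, and fix all bits except that one. By (5), its two values give two different targets, and both agree with every answer. The learner fails on one of them. ∎

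**Corollary 7.1** *Let $N=p_1^{k_1}\cdots p_\omega^{k_\omega}$, and let $m$, $n$ and $t$ be as in Theorem 7.1. The optimal total number of queries for learning matrix functions of width at most $m$ over $\mathbb Z_N$ is within a factor $O(\log(\omega mn))$ of*

$$qm^2n\sum_{j=1}^\omega\min\{k_j,mn\}.$$

*It is within a constant factor of this quantity if $q\ge\omega mn$, and also if $(\log n)/q\le k_j\le mn/t$ for every $j$. The same holds over every commutative Artinian principal ideal ring, with $k_j$ as in Corollary 6.1.*

**Proof** Compare Corollary 6.1, with $b_0=1$, and Theorem 7.1. When $q\ge\omega mn$, we have $t\le4$ and $\log n\le q$. ∎

### 7.2 Equivalence Queries

The factor $b$ in our bound on equivalence queries cannot be removed in general. The proof is the usual argument of hiding words from the substitution queries, applied to each factor of the ring.

**Theorem 7.2** *Let $R$ be a product of $\omega$ rings, and let $m\ge3$. Suppose that a learner for width at most $m$ never asks more than $Q$ substitution queries, and let $t$ be an integer with $q^t>Q+\omega m$. Then on some target the learner asks at least $\omega(m-2)\lfloor n/t\rfloor$ equivalence queries.*

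**Proof** Divide the input into $\lfloor n/t\rfloor$ windows. Give the adversary $m-2$ tokens for each pair consisting of a window and a factor $R_j$.

At an equivalence query $h$, the adversary spends a token. It chooses a key $z$ of the token's window that has been neither queried nor chosen before; the assumption on $t$ guarantees that one exists. It sets $f(z)$ to 0 or to the identity of $R_j$ so that $f(z)\ne h(z)$, and returns $z$. A substitution query is answered by the assigned value if there is one, and by 0 otherwise.

By Lemma 5.1, applied to each component, the function with the assigned values and zeros elsewhere has width at most $m$. As long as a token remains, a nonzero value can be assigned to one more fresh key. This gives a second target that agrees with all the answers, so the learner cannot stop. ∎

Since $b(\mathbb Z_N)=\omega$, the bound $bmn+1$ is optimal over $\mathbb Z_N$ up to a factor $O(\log_q(q\omega mn))$. This holds among learners that ask $\mathrm{poly}(q,\omega,m,n)$ substitution queries, provided $m\ge3$ and $n$ is at least the corresponding $t$.

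## 8 An Application to Polynomials over $\mathbb Z_N$

A polynomial with $m$ terms is a matrix function of width at most $m$, with diagonal inner matrices. In [BTW98] such polynomials are learned with the whole ring as the alphabet, so the cost is polynomial in $N$. We combine Theorem 6.1 with Lagrange interpolation. The resulting query bounds depend on $N$ only through the number of its prime divisors.

**Theorem 8.1** *Let $N$ have $\omega$ distinct prime divisors, and let $1\le d<N$ be given. Polynomial functions on $\mathbb Z_N^n$ with at most $m$ terms and degree at most $d$ in each variable can be learned with $\omega mn+1$ equivalence queries and $O(d\omega^3m^3n^2)$ substitution queries. The running time is polynomial in $d$, $m$, $n$ and $\log N$. The hypotheses are matrix functions whose entries are given by integer-valued polynomials.*

**Proof** Identify $\mathbb Z_N$ with $\{0,\dots,N-1\}$, and let $X=\{0,\dots,d\}$. The Lagrange basis polynomials for $X$ are

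$$L_a(z)=(-1)^{d-a}\binom za\binom{z-a-1}{d-a},$$

so they take integer values at integers. Run the algorithm of Theorem 6.1 on the restriction of $f$ to $X^n$. Extend each hypothesis to a function $\tilde h$ on $\mathbb Z_N^n$ by using the matrices $\tilde B_i(z)=\sum_{a\in X}L_a(z)B_i(a)$.

In every coordinate, both $F=f$ and $F=\tilde h$ satisfy

$$F(\dots,z,\dots)=\sum_{a\in X}L_a(z)F(\dots,a,\dots).$$

For $f$, this follows by lifting its coefficients to the integers. So if $f$ and $\tilde h$ differ at a point, any one coordinate of that point can be replaced by some member of $X$ while preserving the difference. After at most $n(d+1)$ substitution queries, we have a counterexample in $X^n$. The bounds follow from Theorem 6.1 and Section 6.4.4. ∎

**Corollary 8.1** *Polynomials over $\mathbb Z_{2^k}$ with $n$ variables, $m$ terms and arbitrary degree can be learned in time polynomial in $k$, $m$ and $n$, using at most $mn+1$ equivalence queries.*

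**Proof** We use the classical reduction of degree [K21]. The monic polynomial $z(z-1)\cdots(z-2k+1)$ vanishes on $\mathbb Z_{2^k}$, because its values are divisible by $(2k)!$. So every entry of the diagonal representation agrees, as a function, with a polynomial of degree at most $d=2k-1<2^k$. The proof of Theorem 8.1 uses only the width of $f$ and its degree in each variable, so it applies with this $d$. ∎

## 9 Concluding Remarks

Three questions remain open. For small alphabets, the bounds in Corollary 7.1 can differ by a logarithmic factor. For local rings of large breadth, we do not know whether the factor $b^3$ in the length-free bound on substitution queries is needed. Finally, our two passes use the fact that all inputs have the same length. It would be interesting to know whether weighted automata with $m$ states, on inputs of arbitrary length, can be learned with $bm+1$ equivalence queries and a polynomial number of substitution queries independent of $l(R)$.

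## References

[A87] D. Angluin. Learning Regular Sets from Queries and Counterexamples. *Information and Computation*, 75:87–106, 1987.

[A88] D. Angluin. Queries and Concept Learning. *Machine Learning*, 2:319–342, 1988.

[AGPS25] Q. Aristote, S. van Gool, D. Petrişan, and M. Shirmohammadi. Learning Weighted Automata over Number Rings, Concretely and Categorically. arXiv:2504.16596, 2025.

[BBBKV00] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning Functions Represented as Multiplicity Automata. *Journal of the ACM*, 47:506–530, 2000.

[BBM06] L. Bisht, N. H. Bshouty, and H. Mazzawi. On Optimal Learning Algorithms for Multiplicity Automata. In *COLT*, Lecture Notes in Computer Science 4005, 2006.

[BCSW24] A. Buna-Marginean, V. Cheval, M. Shirmohammadi, and J. Worrell. On Learning Polynomial Recursive Programs. In *POPL*, 2024. arXiv:2310.14725.

[BDGW94] J. L. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe. The Query Complexity of Learning DFA. *New Generation Computing*, 12:337–358, 1994.

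[BTW98] N. H. Bshouty, C. Tamon, and D. K. Wilson. Learning Matrix Functions over Rings. *Algorithmica*, 22:91–111, 1998.

[BV96] F. Bergadano and S. Varricchio. Learning Behaviors of Automata from Multiplicity and Equivalence Queries. *SIAM Journal on Computing*, 25:1268–1280, 1996.

[HKRS20] G. van Heerdt, C. Kupke, J. Rot, and A. Silva. Learning Weighted Automata over Principal Ideal Domains. In *FoSSaCS*, 2020. arXiv:1911.04404.

[J23] W. Johnson. Dp-finite and Noetherian NIP Integral Domains. arXiv:2302.03315, 2023.

[K21] A. J. Kempner. Polynomials and Their Residue Systems. *Transactions of the American Mathematical Society*, 22:240–288, 1921.

[KB79] R. Kannan and A. Bachem. Polynomial Algorithms for Computing the Smith and Hermite Normal Forms of an Integer Matrix. *SIAM Journal on Computing*, 8:499–507, 1979.

[OT10] I. Oseledets and E. Tyrtyshnikov. TT-cross Approximation for Multidimensional Arrays. *Linear Algebra and its Applications*, 432:70–88, 2010.

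[RS93] R. L. Rivest and R. E. Schapire. Inference of Finite Automata Using Homing Sequences. *Information and Computation*, 103:299–347, 1993.

[W87] J. Watanabe. The Dilworth Number of Artinian Rings and Finite Posets with Rank Function. In *Commutative Algebra and Combinatorics*, Advanced Studies in Pure Mathematics 11, 303–312, 1987.
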